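# Channel Capacity Determines the Lyapunov Degree and the Noise Tolerance of Regularized Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Q-learning and its smooth variants can be analyzed with a weighted $p$-norm as a Lyapunov function when $p$ is large. We determine how large $p$ must be for a general class of backups, and show that the same threshold governs the stochastic algorithm. Consider a backup that maximizes an expected action value, minus a continuous regularizer, over a compact convex set of action distributions. Regard this set as a communication channel, let $C_p$ be its Rényi capacity of order $p/(p-1)$, and put $\rho_p=\gamma e^{C_p/p}$, where $\gamma$ is the discount factor. First, for even $p$, the ODE model has a polynomial Lyapunov function of degree at most $p$ on every finite MDP if and only if $\rho_p\le1$. Second, let $p\ge2$ be real, and assume i.i.d. sampling, a constant step-size $\alpha$, and rewards with $p$-th moment at most one. If $\rho_p<1$, the limiting expected error of each coordinate is $O(\sqrt\alpha)$, uniformly in the number of states. If $\rho_p>1$, its supremum over finite MDPs is infinite for every $\alpha\in(0,1]$. Both converses embed a channel code in an MDP.

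**Index Terms**—Reinforcement learning, Q-learning, polynomial Lyapunov function, Rényi capacity, heavy-tailed noise

## I. INTRODUCTION

The convergence of Q-learning [1] is often deduced from the stability of an ordinary differential equation (ODE) [2]–[4]. Lee [5] treated the max, log-sum-exp (LSE) and mellowmax backups together, using a weighted $p$-norm with an even $p>\ln n/\ln(1/\gamma)$, where $n$ is the number of state-action pairs. The revision of [5] presents this as a polynomial certificate, and a similar norm comparison underlies [6]. The resulting exponent grows with the state space and does not depend on the backup.

Two questions remain. Which property of a backup decides how simple its Lyapunov function can be? And does a large exponent reflect the behavior of the algorithm, or only the method of proof?

We answer both for the regularized backups of [7]. Such a backup selects an action distribution from a set $\mathcal K$. An error at a distant state reaches the present state only if a sequence of these selections can steer the process there. Steering to one of many destinations is the same task as sending a message through a channel with rows in $\mathcal K$. The capacity of that channel therefore measures how fast errors can spread, and stability in the $p$-th moment requires the discount to outweigh it.

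Several earlier results are close. Stationary weights appear in policy evaluation [8], $L_p$ changes of measure in approximate value iteration [9], and quadratic stability conditions on the behavior policy in [10], [11]. For switched linear systems, sufficient degrees are given in [12], and [13], [14] show that no degree suffices for all stable systems. Those lower bounds concern functions that decrease under arbitrary switching. Ours concerns one ODE with one fixed reward. The finite-time bounds in [15], [16] control the $\infty$-norm error for bounded rewards and contain a factor $\ln n$. We control the moments of each coordinate, with the capacity in place of that factor, and we do not improve the horizon dependence in [16]. Information-theoretic bounds on selection bias appear in [17], and the competition between discounting and branching in [18].

The contributions are as follows.

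1) For each regularized backup, we find the exact worst-case degree of a polynomial Lyapunov function (Theorems 1 and 2). The lower bound allows nonconvex and nonhomogeneous polynomials tailored to the MDP, and one MDP works for all sampling distributions.

2) For homogeneous certificates of contraction between pairs of trajectories, we extend the criterion to all monotone backups that commute with adding constants (Corollary 2). These include the value of a zero-sum game.

3) Under i.i.d. sampling and a constant step-size, we show that the same threshold gives the number of reward moments needed for a limiting error bounded independently of the state space (Theorems 3 and 4). Only the boundary case $\rho_p=1$ is left open here.

## II. PRELIMINARIES

### A. Notation

The action set is $\mathcal A=\{1,\dots,m\}$ with $m\ge2$, and $\Delta$ is the set of distributions on it. The vector of ones is $\mathbf 1$, and $1\{\cdot\}$ is an indicator. We write $\|x\|_p$ for the norm of a vector and $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$ for that of a random variable. Throughout, $p\ge2$ and $q=p/(p-1)$.

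### B. Markov decision problem

A finite Markov decision process (MDP) has states $s\in\mathcal S$, transition probabilities $P(s'|s,a)$, rewards $r(s,a,s')$ and a discount factor $\gamma\in(0,1)$. Its $n$ pairs are indexed by $i=(s,a)$, and $R_i$ is the expected reward of pair $i$. For a backup $h:\mathbb R^m\to\mathbb R$, define
$$F(Q)_i=R_i+\gamma\sum_sP(s|i)\,h(Q(s,\cdot)).$$

At step $k$, the algorithm draws a pair $i_k$ from a fixed positive distribution $d$, independently of the past, and then draws $s_k'\sim P(\cdot|i_k)$. It changes only that coordinate:
$$Q_{k+1}(i_k)=(1-\alpha)Q_k(i_k)+\alpha\{r(i_k,s_k')+\gamma h(Q_k(s_k',\cdot))\}.\tag{1}$$
Here $\alpha\in(0,1]$ and $Q_0$ is deterministic. With $D=\operatorname{diag}(d)$, the ODE model is
$$\dot Q_t=D(F(Q_t)-Q_t).\tag{2}$$

When $F$ has a unique fixed point $Q^*$, a *polynomial Lyapunov function* is a polynomial $V$ with $V(Q^*)=0$ such that
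$$V(Q)>0,\qquad\nabla V(Q)^\top D(F(Q)-Q)<0\qquad\text{for all }Q\ne Q^*.$$
Its degree is necessarily even. In all worst-case statements, $m$, $\gamma$ and $h$ are fixed and the state space varies.

### C. Backup operators and their capacity

Let $\mathcal K\subseteq\Delta$ be nonempty, compact and convex, and put $\sigma(x)=\max_{\pi\in\mathcal K}\pi^\top x$.

**Assumption 1.** *For some continuous $\Omega:\mathcal K\to\mathbb R$, the backup is $h(x)=\max_{\pi\in\mathcal K}\{\pi^\top x-\Omega(\pi)\}$.*

Under Assumption 1 there is a constant $b$ with
$$|h(x)-\sigma(x)|\le b\quad\text{for all }x.\tag{3}$$
Moreover, for all $x,y$,
$$h(x)-h(y)=\pi^\top(x-y)\quad\text{for some }\pi\in\mathcal K.\tag{4}$$
Indeed, the maximizers at $x$ and $y$ bound the difference from above and below, and $\mathcal K$ is convex. For the max operator, this is the linearization used in [19]. By (4), $F$ is an $\infty$-norm contraction, so $Q^*$ exists and is unique.

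Define
$$\kappa_p=\min_{\beta\in\Delta}\max_{\pi\in\mathcal K}\Big(\sum_a\pi_a^q\beta_a^{1-q}\Big)^{p-1},\qquad C_p=\ln\kappa_p,\qquad\rho_p=\gamma\kappa_p^{1/p}.\tag{5}$$
Terms with $\pi_a=0$ are zero, and terms with $\pi_a>0=\beta_a$ are infinite. The minimum is attained by lower semicontinuity. The number $C_p$ is the Rényi capacity of order $q$ of the channel whose rows are the elements of $\mathcal K$ [20]. The Shannon capacity of that channel is $C=\min_\beta\max_{\pi\in\mathcal K}\mathrm{KL}(\pi\|\beta)$.

**Lemma 1.** *The number $\kappa_p$ is the least $\kappa$ for which some $\beta\in\Delta$ satisfies*
$$|\pi^\top x|^p\le\kappa\sum_a\beta_a|x_a|^p\qquad\text{for all }\pi\in\mathcal K,\ x\in\mathbb R^m.\tag{6}$$
*Also, $1\le\kappa_p\le m$, with $\kappa_p=1$ if $\mathcal K$ is a single point, and $C_p$ decreases to $C$ as $p\to\infty$.*

*Proof.* The first claim is Hölder's inequality with its equality case. Taking $x=\mathbf 1$ gives $\kappa_p\ge1$. Jensen's inequality gives the next two claims, with $\beta$ uniform and with $\beta=\pi$ respectively.

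The logarithm of the expression in (5) is the Rényi divergence of order $q$, which decreases to $\mathrm{KL}(\pi\|\beta)$ as $q\downarrow1$ [20]. For the $\beta$ attaining $C$, this convergence is uniform on $\mathcal K$ by Dini's theorem. $\square$

If $\mathcal K$ is invariant under permutations of the actions, convexity in $\beta$ shows that the uniform $\beta$ is optimal. Then $\kappa_p=m\max_{\pi\in\mathcal K}\|\pi\|_q^p$. Some examples follow.

| Backup | $\kappa_p$ |
|---|---|
| expectation under a fixed policy | $1$ |
| mean of the $j$ largest entries | $m/j$ |
| $\varepsilon$-greedy expectation | $m\big[(1-\varepsilon+\varepsilon/m)^q+(m-1)(\varepsilon/m)^q\big]^{p-1}$ |
| max, LSE, mellowmax | $m$ |

Theorems 2 and 4 need only (3). They therefore also cover the Boltzmann softmax, which stays within a constant of the max [5].

### D. Definitions and lemmas

The first lemma converts capacity into a code. It is a form of the achievability of the strong converse exponent [21], [22], and its first step is the duality argument of Pietsch [23]. We give a full proof.

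**Lemma 2.** *Let $1<\kappa<\kappa_p$. There are integers $\ell,L\ge1$, a number $\theta\in(0,1]$, a map $\operatorname{dec}:\mathcal A^\ell\to\mathcal U:=\{0,1\}^L$, and distributions $\pi_{u,1},\dots,\pi_{u,\ell}\in\mathcal K$ for each $u\in\mathcal U$, such that, with $K=2^L$,*
$$(\pi_{u,1}\otimes\dots\otimes\pi_{u,\ell})(\operatorname{dec}=u)\ge\theta\quad\text{for all }u,\qquad K\theta^p\ge\kappa^\ell.$$

*Proof.* Fix $\kappa'\in(\kappa,\kappa_p)$ and let $\mathcal X=\{x\ge0:\sigma(x)=1\}$. We claim that some finitely supported random vector $Y\in\mathcal X$ has $\mathbb EY_a^p<1/\kappa'$ for all $a$.

If not, the convex hull of $\{(x_a^p)_a:x\in\mathcal X\}$ misses the open set $(-\infty,1/\kappa')^m$. Separation gives $\beta\in\Delta$ with $\sum_a\beta_ax_a^p\ge1/\kappa'$ on $\mathcal X$. Since $|\pi^\top x|\le\sigma(|x|)$, homogeneity gives (6) with the constant $\kappa'$. This contradicts Lemma 1.

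For each value $x$ of $Y$, fix $\pi_x\in\mathcal K$ with $\pi_x^\top x=1$. For independent copies $Y^1,\dots,Y^\ell$ and $w\in\mathcal A^\ell$, put
$$W(w)=\prod_jY^j_{w_j},\qquad\pi_W=\bigotimes_j\pi_{Y^j}.$$
Then $\sum_w\pi_W(w)W(w)=1$ and $\mathbb EW(w)^p\le\kappa'^{-\ell}$. The number $J=(\ell+1)^{m|\operatorname{supp}Y|}$ bounds both the number of empirical distributions of $(Y^j)$ and the number of possible values of $W(w)$.

Condition from now on on the most likely empirical distribution, which has probability at least $1/J$. The law of $W(w)$ for $w\sim\pi_W$ is then the same in every realization. Hence there are constants $z_0,\theta_0>0$ such that the random set $E=\{w:W(w)=z_0\}$ satisfies $\pi_W(E)=\theta_0$ and $z_0\theta_0\ge1/J$. For each fixed $w$, Markov's inequality gives
$$\Pr(w\in E)\le J\kappa'^{-\ell}z_0^{-p}\le J^{p+1}\theta_0^p\kappa'^{-\ell}=:\tau.$$

For large $\ell$ we have $\tau\le1/16$. Choose a power of two $K$ with $1/(16\tau)<K\le1/(8\tau)$, and draw $2K$ independent copies of $(\pi_W,E)$. For each copy, the part of $E$ covered by the other copies has expected $\pi_W$-mass at most $2K\tau\theta_0\le\theta_0/4$. Its uncovered part therefore has mass at least $\theta:=\theta_0/2$ with probability at least $1/2$.

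In some realization, $K$ copies have this property. Label them by $\mathcal U$, decode each uncovered part to its label, and decode all remaining words arbitrarily. For large $\ell$,
$$K\theta^p\ge\frac{\kappa'^\ell}{2^{p+4}J^{p+1}}\ge\kappa^\ell.\qquad\square$$

Given such a code and an integer $T\ge1$, define the *decoding graph* $G_T$ as follows.

- Its inner nodes are the pairs $x=(v,w)$, where $v$ is a word over $\mathcal U$ of length less than $T$ and $w$ is a word over $\mathcal A$ of length less than $\ell$.
- Its root is $o=(\emptyset,\emptyset)$. Its leaves are the nodes $(\omega,\emptyset)$ with $\omega\in\mathcal U^T$, written simply $\omega$.
- The successor $xa$ is $(v,wa)$ if $|w|<\ell-1$, and $(v\operatorname{dec}(wa),\emptyset)$ otherwise.

The graph has $O(K^T)$ nodes, and every path from the root to a leaf has $\ell T$ steps. Let $\pi^\omega$ be the policy that uses $\pi_{\omega_{|v|+1},|w|+1}$ at $(v,w)$. Then
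$$\pi^\omega\text{ leads from }o\text{ to the leaf }\omega\text{ with probability at least }\theta^T.\tag{7}$$

For a function $\psi$ of finitely many bits, let $\|\psi\|_A$ be the sum of the absolute values of its Fourier–Walsh coefficients. We use the following elementary facts.

- The norm is submultiplicative and dominates $\sup|\psi|$.
- The indicator of a subcube has norm one.
- A function of $j$ bits has norm at most $2^j\sup|\psi|$.
- Substituting parities for the bits does not increase the norm.

The next lemma is a version of Barron's representation [24] with nonnegative weights.

**Lemma 3.** *For each $M$ there is a finite family $\Phi=-\Phi$ of affine functions on $\{0,1\}^M$, containing $0$, with the following properties. The linear coefficients of each $\phi\in\Phi$ have total absolute value at most one. Every $\psi$ with $\|\psi\|_A\le1/(10M^2)$ is a constant plus a convex combination of the functions $|\phi|$, $\phi\in\Phi$.*

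*Proof.* By convexity it suffices to treat $\pm(-1)^\tau/(10M^2)$, where $\tau=\sum_{j\in I}z_j$ and $N=|I|\ge1$.

The second differences of $\pm(-1)^\tau+2\tau^2$ in $\tau$ lie in $\{0,8\}$. This function is therefore an affine function of $\tau$ plus $\sum_{l=1}^{N-1}c_l|\tau-l|$, with $c_l\in\{0,4\}$. Also, $\sum_{j<j'}|z_j-z_{j'}|=\tau(N-\tau)$, where the sum is over pairs in $I$. Hence
$$\pm(-1)^\tau=\sum_{l=1}^{N-1}c_l|\tau-l|+2\sum_{j<j'}|z_j-z_{j'}|+c'\tau+\text{constant}.$$
Comparing $\tau=0$ with $\tau=N$ gives $|c'|\le4N$. Up to a constant, $c'\tau$ equals $|c'||\tau|$ or $|c'||\tau-N|$.

Put $0$, all $\pm(\tau-l)/N$ with $0\le l\le N$, and all $\pm(z_j-z_{j'})/2$ into $\Phi$. In terms of these functions the total weight is at most $4N^2+2N^2+4N^2\le10M^2$. Assign any unused weight to $0$. $\square$

**Lemma 4** ([25]). *If $p\ge2$, $X,Y\in L^p$ and $\mathbb E[Y|X]=0$, then $\|X+Y\|_{L^p}^2\le\|X\|_{L^p}^2+(p-1)\|Y\|_{L^p}^2$.*

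## III. POLYNOMIAL STABILITY CERTIFICATES FOR THE ODE MODEL

For a choice of $\pi_s\in\mathcal K$ at each state, write $(\Pi e)_s=\pi_s^\top e(s,\cdot)$.

### A. Existence

**Theorem 1.** *Let Assumption 1 hold, let $p$ be even, and suppose $\rho_p\le1$. For every transition kernel there are $\mu_i>0$ and $\epsilon>0$ with the following property. For every reward and every $d$, the polynomial $V(e)=\sum_i\mu_ie_i^p/d_i$ satisfies*
$$\frac d{dt}V(Q_t-Q_t')\le-\epsilon\|Q_t-Q_t'\|_p^p\tag{8}$$
*along any two solutions of (2). In particular, $V(Q-Q^*)$ is a polynomial Lyapunov function.*

*Proof.* Let $e=Q-Q'$ and $g=F(Q)-F(Q')$. By (4), $g=\gamma P\Pi e$ for some $\Pi$. Let $\beta$ attain (5), and define a stochastic matrix on pairs by $N_{i,(s,a)}=P(s|i)\beta_a$. Jensen's inequality and (6) give
$$g_i^p\le\rho_p^p\sum_jN_{ij}e_j^p\le\sum_jN_{ij}e_j^p.\tag{9}$$
The derivative in (8) equals $\sum_i\mu_iI_i$, where
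$$I_i:=pe_i^{p-1}(g_i-e_i)\le g_i^p-e_i^p.\tag{10}$$
By strict convexity, equality in (10) requires $g_i=e_i$.

Let $\mathcal R$ and $\mathcal T$ be the recurrent and transient pairs of $N$. Choose a stationary distribution $\nu$ that is positive on $\mathcal R$. By (9) and (10), $\sum_{i\in\mathcal R}\nu_iI_i\le0$.

Every $\pi\in\mathcal K$ is supported within the support of $\beta$. Thus $g_{\mathcal R}$ depends only on $e_{\mathcal R}$ and $\Pi$, and $\|g_{\mathcal R}\|_\infty\le\gamma\|e_{\mathcal R}\|_\infty$. The sum is therefore strictly negative when $e_{\mathcal R}\ne0$. Homogeneity and compactness of $\mathcal K$ give $\epsilon_1>0$ with
$$\sum_{i\in\mathcal R}\nu_iI_i\le-\epsilon_1\|e_{\mathcal R}\|_p^p.$$

Next put $w^\top=\mathbf 1^\top(I-N_{\mathcal{TT}})^{-1}$, a positive vector. By (9) and (10), some $c>0$ satisfies
$$\sum_{i\in\mathcal T}w_iI_i\le-\|e_{\mathcal T}\|_p^p+c\|e_{\mathcal R}\|_p^p.$$
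Taking $\mu=\nu$ on $\mathcal R$ and $\mu=\epsilon_1w/(2c)$ on $\mathcal T$ proves (8). $\square$

### B. Nonexistence

For the converse, we construct a random Q-table whose Bellman residual never vanishes but is uncorrelated with every polynomial of low degree.

**Theorem 2.** *Let $h$ satisfy (3), let $p\ge2$ be an integer, and suppose $\rho_p>1$. There are a finite MDP with positive transition probabilities and a finitely supported random vector $\hat Q$ such that $F(\hat Q)\ne\hat Q$ always, and*
$$\mathbb E\big[(F(\hat Q)-\hat Q)\,g(\hat Q)\big]=0\tag{11}$$
*for every real polynomial $g$ of degree less than $p$. Consequently, for every matrix $D$, no polynomial $V$ of degree at most $p$ has $\nabla V(Q)^\top D(F(Q)-Q)<0$ at all $Q$ with $F(Q)\ne Q$.*

The idea is to store random bits at the roots of decoding graphs. Each bit is sustained by a large entry at a random leaf. Any given leaf is chosen so rarely that its large residual can be replaced by a small term with the same low-order moments. The MDP then computes these small terms from the stored bits themselves.

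*Proof.* The last statement follows from (11), since the entries of $D^\top\nabla V$ have degree less than $p$.

Choose $\eta\in(0,1)$ so that $\bar\gamma=(1-\eta)\gamma$ satisfies $\bar\gamma^p\kappa_p>1$. Apply Lemma 2 with some $\kappa\in(\bar\gamma^{-p},\kappa_p)$. For a large integer $T$, set
$$M=T^3,\qquad\delta=T^{-7},\qquad\Lambda=(\bar\gamma^\ell\theta)^{-T}.$$
Constants in $O(\cdot)$ do not depend on $T$. By Lemma 2,
$$\Lambda^pK^{-T}\le(\kappa\bar\gamma^p)^{-\ell T},\tag{12}$$
which decays exponentially in $T$.

*Step 1: Values sustained by one leaf.* Fix a leaf $\omega$ of $G_T$. Give it the value $1$, give the other leaves the value $0$, and extend to inner nodes by $U(x)=\sigma\big((\bar\gamma U(xa))_a\big)$. All values lie in $[0,1]$, and (7) gives $U(o)\ge1/\Lambda$. Let $U_\omega=U/U(o)$.

Put $S_\omega(x,a)=\bar\gamma U_\omega(xa)$ at inner nodes and $S_\omega(x,a)=U_\omega(x)$ at leaves. Then
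$$\sigma(S_\omega(x,\cdot))=U_\omega(x),\qquad U_\omega(o)=1,\qquad U_\omega(\omega)\ge1,\qquad0\le S_\omega\le\Lambda.$$
For $x=(v,w)$, the vector $S_\omega(x,\cdot)$ vanishes unless $v$ is a prefix of $\omega$. Thus $S_\omega$ has $O(T)$ nonzero entries.

At an inner node, this vector depends only on the first $|v|+1$ letters of $\omega$. To see this, let $vu$ be a prefix of $\omega$. By homogeneity of $\sigma$, the ratio $U_\omega(v,w)/U_\omega(vu,\emptyset)$ depends only on $u$ and $w$, and it is positive for $w=\emptyset$. The claim follows by induction from $U_\omega(o)=1$.

*Step 2: A preliminary MDP.* Since $\kappa_p>1$, the set $\mathcal K$ is not a point. Fix an action $a_0$ such that $\pi_{a_0}$ is not constant on $\mathcal K$.

Let $z\in\{0,1\}^M$, and call the $2M$ functions $z_j$ and $1-z_j$ *literals*. Each $\phi$ in the family of Lemma 3 can be written as
$$\phi=\text{constant}+\sum_y\lambda_\phi(y)\,y,$$
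where $\lambda_\phi$ is a distribution on literals. Any unused mass can be split equally between $z_1$ and $1-z_1$.

The states are the *graph states* $(y,x)$, for each literal $y$ and node $x$ of $G_T$, and the *gate states* $[\phi]$, for $\phi\in\Phi$. Define a kernel $P_0$ as follows.

- From $(y,x)$ with $x$ inner, action $a$ leads to $(y,xa)$.
- From $[\phi]$, action $a_0$ leads to $(y,o)$ with probability $\lambda_\phi(y)$.
- Every other pair leads to $[0]$.

Until Step 4, let the bits of $z$, the $LT$ bits of $\omega$, and $p$ further bits for each pair $i$ at a graph state be independent and uniform. Let $\xi_i$ be the average of the $p$ bits of pair $i$. Define a random table by
$$X((y,x),a)=yS_\omega(x,a)+\delta\xi_{((y,x),a)},\qquad X([\phi],a)=\bar\gamma\phi\,1\{a=a_0\}.$$
Define its state values and deficits by
$$Z_s=\sigma(X(s,\cdot)),\qquad f_i=X_i-\bar\gamma\sum_sP_0(s|i)Z_s.$$

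We claim that
$$\|Z_{(y,x)}-yU_\omega(x)\|_A=O(\delta).\tag{13}$$
For an inner node $x=(v,w)$, partition the cube into the $K$ subcubes $\{y=1,\ vu\text{ is a prefix of }\omega\}$ and the complement of their union. For a leaf, use the subcube $\{y=1,\ \omega=x\}$ and its complement. Each cell has an indicator of norm at most two. By Step 1, $yS_\omega(x,\cdot)$ is constant on each cell. There, the difference in (13) agrees with a function of $mp$ bits that is bounded by $\delta$. This proves (13).

Since $Z_{[0]}=0$ and $U_\omega(o)=1$, it follows that every deficit away from the leaves is a constant plus a function of norm $O(\delta)$. For these pairs set $\psi_i=f_i$. At a leaf pair $i=((y,\omega'),a)$, however,
$$f_i=yU_{\omega'}(\omega')\,1\{\omega=\omega'\}+\delta\xi_i.\tag{14}$$

*Step 3: Replacing the leaf deficits.* Each $\xi_i$ takes $p+1$ values, so $\mathbb E[g_1(\xi_i)g_2(\xi_i)]$ is an inner product on univariate polynomials of degree less than $p$. Hence there are functions $\chi_0=1,\chi_1,\dots,\chi_{p-1}$ with
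$$\mathbb E[\chi_j(\xi_i)g(\xi_i)]=\mathbb E[g^{(j)}(\xi_i)]$$
for all such polynomials $g$.

For a vector $\zeta=\zeta(z)$ supported on the pairs at graph states, define, in multi-index notation,
$$\Psi_\zeta=\sum_{|\nu|<p}\frac{(\zeta/\delta)^\nu}{\nu!}\prod_i\chi_{\nu_i}(\xi_i).$$
For any multivariate polynomial $g$ of degree less than $p$, independence and Taylor's formula give
$$\mathbb E[\Psi_\zeta\,g(X)\mid z,\omega]=\mathbb E[g(X+\zeta)\mid z,\omega].\tag{15}$$

Write $X=X^0+Y_\omega$, where $Y_\omega$ collects the entries $yS_\omega(x,a)$ and $X^0$ does not involve $\omega$. For fixed $z$ and $\omega'$, consider the operator
$$(\mathcal Bg)(Q)=K^{-T}\sum_{\omega''}g(Q+Y_{\omega''}-Y_{\omega'}).$$
The operator $I-\mathcal B$ lowers degrees and annihilates constants, so $(I-\mathcal B)^pg=0$. Equivalently,
$$g=\sum_{j=1}^p(-1)^{j-1}\binom pj\mathcal B^jg.\tag{16}$$
The value $(\mathcal B^jg)(X^0+Y_{\omega'})$ is the average of $g(X^0+Y_{\omega^1}+\zeta)$ over all leaves $\omega^1,\dots,\omega^j$, where $\zeta=\sum_{l=2}^j(Y_{\omega^l}-Y_{\omega'})$. With this $\zeta$, define
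$$\Gamma_{\omega'}=\sum_{j=1}^p(-1)^{j-1}\binom pj\operatorname*{avg}_{\omega^2,\dots,\omega^j}\Psi_\zeta.$$
By (15) and (16),
$$\mathbb E[\Gamma_{\omega'}g(X)\mid z]=\mathbb E[g(X^0+Y_{\omega'})\mid z]=K^T\,\mathbb E[1\{\omega=\omega'\}g(X)\mid z].$$

For the leaf pair in (14), set
$$\psi_i=yU_{\omega'}(\omega')K^{-T}\Gamma_{\omega'}+\delta\xi_i.$$
Since $y$ is a function of $z$, every pair now satisfies
$$\mathbb E[(\psi_i-f_i)g(X)]=0\qquad\text{whenever }\deg g<p.\tag{17}$$

Each entry of $\zeta$ is a multiple of a literal, and $\sum_i\|\zeta_i\|_A=O(MT\Lambda)$. The multinomial theorem gives $\|\Gamma_{\omega'}\|_A=O((MT\Lambda/\delta)^{p-1})$. By (12), at leaf pairs,
$$\|\psi_i\|_A\le\delta+O\big((MT/\delta)^{p-1}\Lambda^pK^{-T}\big)=O(\delta).\tag{18}$$

*Step 4: Making everything a function of $z$.* We use the linear construction of limited independence [26]. The integrand in (17) vanishes away from the leaves. At a leaf pair, its degree in the bits other than those of $\omega$ is at most
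$$1+(p-1)+p(p-1)+(p-1).$$
The four terms come from $y$, $\zeta^\nu$, the functions $\chi_j$, and $g(X)$. Its total multilinear degree is therefore at most $J=LT+p^2+p$.

There are $N=O(MK^T)$ bits in all, so $J\log_2(N+1)=O(T^2)<M$ for large $T$. Start with the $M$ unit vectors of $\mathbb F_2^M$ and add vectors one at a time, each different from every sum of fewer than $J$ earlier ones. Since $(N+1)^J<2^M$, this produces $N$ vectors, any $J$ of which are linearly independent.

Replace the bits other than $z$ by the corresponding parities of $z$. Any $J$ bits remain independent and uniform, so (17) still holds. No norm $\|\cdot\|_A$ increases. From now on, all random variables are functions of the uniform vector $z$.

*Step 5: Completing the MDP.* The gate values satisfy
$$\tfrac12(Z_{[\phi]}+Z_{[-\phi]})=c_0|\phi|,\qquad c_0=\tfrac{\bar\gamma}2\Big(\max_{\pi\in\mathcal K}\pi_{a_0}-\min_{\pi\in\mathcal K}\pi_{a_0}\Big)>0.$$
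Work in the space of functions of $z$ modulo constants, with the quotient norm of $\|\cdot\|_A$. By Lemma 3, the convex hull of the gate values contains the ball about zero of radius $r_0=c_0/(10M^2)$.

Since $\delta=o(M^{-2})$, we can fix $T$ so large that every $\psi_i$ has quotient norm below $\eta\gamma r_0/4$. By (18), we can also ensure $\sup|\psi_i|\le1/2$ at all leaf pairs.

For $c>1$, put
$$Z_s^c=\frac{h(cX(s,\cdot))}c,\qquad P_0^c(s|i)=\Big(1-\frac1c\Big)P_0(s|i)+\frac1{c|\mathcal S|},$$
and let $f_i^c=X_i-\bar\gamma\sum_sP_0^c(s|i)Z_s^c$. By (3), $Z_s^c\to Z_s$ and $f_i^c\to f_i$ as $c\to\infty$. Comparing support functions shows that, for large $c$, the convex hull of the $Z^c_{[\phi]}$ contains the ball of radius $r_0/2$.

Hence, for large $c$, each pair $i$ admits a constant $R_i$ and a distribution $P_1(\cdot|i)$ on gate states such that
$$\psi_i+f_i^c-f_i=\frac{R_i}c+\eta\gamma\sum_sP_1(s|i)Z_s^c\qquad\text{for all }z.$$
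Take the positive kernel $P=(1-\eta)P_0^c+\eta P_1$, the rewards $r(i,s')=R_i$, and $\hat Q=cX$. Substitution gives
$$F(\hat Q)_i-\hat Q_i=c(\psi_i-f_i),$$
so (17) implies (11).

Finally, for any $z$, choose a literal with $y(z)=1$ and a pair $i$ at the state $(y,\omega(z))$. There $f_i\ge1$ by (14), while $\psi_i\le1/2$. Thus $F(\hat Q)\ne\hat Q$. $\square$

### C. The optimal degree

**Corollary 1.** *Under Assumption 1, the least degree that suffices for a polynomial Lyapunov function on every finite MDP is*
$$p^*=\min\{p\in\{2,4,6,\dots\}:C_p\le p\ln(1/\gamma)\}.$$
*If $C>0$, then $(1-\gamma)p^*\to C$ as $\gamma\to1$.*

*Proof.* Apply Theorem 1 with $p^*$ and, if $p^*>2$, Theorem 2 with $p^*-2$. If $C>0$, then $p^*\ge C/\ln(1/\gamma)\to\infty$, and the limit follows from $C_p\to C$. $\square$

For example, the $\varepsilon$-greedy backup has a quadratic Lyapunov function on every finite MDP exactly when $\gamma^2[1+(m-1)(1-\varepsilon)^2]\le1$.

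For certificates of the form (8), convexity of $h$ can be dropped.

**Corollary 2.** *Let $h$ be monotone with $h(x+c\mathbf 1)=h(x)+c$, and let $\mathcal K$ be the closed convex hull of its gradients. Let $p$ be even. Every finite MDP and sampling distribution admit a homogeneous polynomial of degree $p$ satisfying (8) for some $\epsilon>0$ if and only if $\rho_p\le1$.*

*Proof.* Such an $h$ is Lipschitz, and its gradients lie in $\Delta$. By Lebourg's mean value theorem [27], $h(x)-h(y)=\pi^\top(x-y)$ for some $\pi$ in the convex hull of limits of gradients. This is (4), which is all that the proof of Theorem 1 uses.

Conversely, let $\rho_p>1$ and take the MDP of Theorem 2 for the backup $\sigma$. Suppose that $V$ satisfies (8) for $h$ on this MDP. Choose $Q'$ so that $h$ is differentiable at every $Q'(s,\cdot)$, put $Q=Q'+\tau e$, and let $\tau\downarrow0$. This gives
$$\nabla V(e)^\top D(\gamma P\Pi e-e)\le-\epsilon\|e\|_p^p$$
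whenever each $\pi_s$ is a gradient of $h$. The inequality is affine in $\Pi$, so it holds for all choices $\pi_s\in\mathcal K$. By (4) applied to $\sigma$, the translate of $V$ to the fixed point of the $\sigma$-backup decreases strictly along that ODE. This contradicts Theorem 2. $\square$

For minimax Q-learning [28], $h$ is the value of a matrix game. Each entry can be a strict saddle point, so $\mathcal K$ is the simplex on joint actions and $\kappa_p$ is their number.

## IV. ERROR OF Q-LEARNING AND ITS SMOOTH VARIANTS

We now turn to the recursion (1). In this section, $p\ge2$ is any real number.

### A. Error bound when $\rho_p<1$

Let $d_{\min}=\min_id_i$, and measure the noise at the fixed point by
$$B=\max_i\Big(\sum_sP(s|i)\,\big|r(i,s)+\gamma h(Q^*(s,\cdot))-Q^*_i\big|^p\Big)^{1/p}.$$

**Theorem 3.** *Let Assumption 1 hold, let $\rho_p<1$, and let $\alpha\le(1-\rho_p)/(8p)$. Then, for all $k\ge0$,*
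$$\max_i\|Q_k(i)-Q^*_i\|_{L^p}^2\le\Big(1-\frac{\alpha d_{\min}(1-\rho_p)}2\Big)^k\|Q_0-Q^*\|_\infty^2+\frac{2p\alpha B^2}{1-\rho_p}.\tag{19}$$

*Proof.* Put $a=\alpha(1-\rho_p)$, let $E$ be the last term of (19), and write $e=Q_k-Q^*$. Suppose that $\max_i\|e_i\|_{L^p}\le u$, where $u^2\ge E$. We may assume $u>0$, since otherwise the error stays zero.

Let $G_s=\gamma[h(Q_k(s,\cdot))-h(Q^*(s,\cdot))]$ and $g_i=\sum_sP(s|i)G_s$. By (4) and (6), $\|G_s\|_{L^p}\le\rho_pu$, and hence $\|g_i\|_{L^p}\le\rho_pu$.

Conditionally on $i_k=i$, the new error at $i$ is $(1-\alpha)e_i+\alpha g_i+\alpha W$, where
$$W=\big[r(i,s_k')+\gamma h(Q^*(s_k',\cdot))-Q^*_i\big]+G_{s_k'}-g_i.$$
The sample is independent of $Q_k$. So, under this conditioning, $\mathbb E[W|Q_k]=0$ and $\|W\|_{L^p}\le B+2\rho_pu$. By Lemma 4, the squared $L^p$ norm of the new error is at most
$$(1-a)^2u^2+(p-1)\alpha^2(B+2\rho_pu)^2.\tag{20}$$

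Since $8p\alpha^2\le a$, the quantity (20) is at most
$$(1-2a+8p\alpha^2)u^2+2p\alpha^2B^2\le(1-a)u^2+aE=(1-x)u^2,$$
where $x=a(1-E/u^2)\in[0,a]$. Because $px/2\le1$, we have $(1-x)^{p/2}\le1-px/4$. Removing the conditioning and using Bernoulli's inequality,
$$\mathbb E|Q_{k+1}(i)-Q_i^*|^p\le u^p\Big(1-\frac{d_ipx}4\Big)\le u^p\Big(1-\frac{d_{\min}x}2\Big)^{p/2}.$$
Thus the bound $u^2$ at step $k$ gives the bound $E+(1-ad_{\min}/2)(u^2-E)$ at step $k+1$. Induction from $u^2=E+\|Q_0-Q^*\|_\infty^2$ proves (19). $\square$

**Remark 1.** The last term of (19) contains neither $n$ nor $d$. If $C>0$ and $p=2C/(1-\gamma)$, it equals $(8+o(1))C\alpha B^2/(1-\gamma)^2$ as $\gamma\to1$.

### B. Error growth when $\rho_p>1$

Consider MDPs whose rewards satisfy
$$\sum_sP(s|i)\,|r(i,s)|^p\le1\qquad\text{for all }i.\tag{21}$$
Under (3) and (21), every fixed point of $F$ satisfies
$$\|Q^*\|_\infty\le\frac{1+\gamma b}{1-\gamma},\qquad B\le\frac{2(1+\gamma b)}{1-\gamma}.\tag{22}$$

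**Theorem 4.** *Let $h$ satisfy (3), and suppose $\rho_p>1$. Fix $\alpha\in(0,1]$ and $\rho\in(1,\rho_p)$. For every sufficiently large $t$, there are a finite MDP satisfying (21) and a pair $i_0$ such that the recursion (1), with uniform sampling and $Q_0=0$, satisfies*
$$\mathbb EQ_k(i_0)\ge e^{(\rho-1)t}\qquad\text{for all }k\ge n+\lceil nt/\alpha\rceil.$$

*Proof.* Fix $\rho'\in(\rho,\rho_p)$ and apply Lemma 2 with $\kappa=(\rho'/\gamma)^p$. Then
$$K^{1/p}\gamma^\ell\theta\ge\rho'^{\,\ell}.\tag{23}$$

Let $T=\lfloor\rho't/\ell\rfloor$. The states are the nodes of $G_T$, a start state leading to the root, and two exit states leading to the start state. Inner nodes follow the graph. From a leaf, each action leads to the first exit with probability $K^{-T}$ and reward $K^{T/p}$, and otherwise to the second exit. All other rewards are zero, so (21) holds. Let $i_0$ be any pair at the start state.

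Put $\tilde Q_k=Q_k+\frac{\gamma b}{1-\gamma}\mathbf 1$. By (3),
$$\tilde Q_{k+1}(i_k)\ge(1-\alpha)\tilde Q_k(i_k)+\alpha\{r(i_k,s_k')+\gamma\sigma(\tilde Q_k(s_k',\cdot))\}.\tag{24}$$
In particular, $\tilde Q_k\ge0$ for all $k$.

Fix $\bar\pi\in\mathcal K$ and an action $a_1$ with $\bar\pi_{a_1}\ge1/m$. Call a step a *hit* if it samples a leaf with action $a_1$ and receives the positive reward. Each step is a hit with probability $1/n$.

Let $N=\lceil nt/\alpha\rceil$ and $k_0=k-N\ge n$, and consider the $n$ steps just before $k_0$. For each of them, consider the event that it is a hit and that no later step in this window is a hit or samples the same pair. These $n$ events are disjoint, and each has probability at least $n^{-1}(1-2/n)^n$. Their union has probability at least $1/16$. On it, some leaf $\omega$ has
$$\tilde Q_{k_0}(\omega,a_1)\ge\alpha K^{T/p}.$$

Condition on such a history up to time $k_0$. Let $\Pi$ use $\pi^\omega$ at inner nodes and $\bar\pi$ elsewhere. By (24), the conditional means $\bar Q_l$ of $\tilde Q_l$ satisfy
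$$\bar Q_{l+1}\ge\Big[\Big(1-\frac\alpha n\Big)I+\frac\alpha n\gamma P\Pi\Big]\bar Q_l,\qquad l\ge k_0.$$

Put $j=\ell T+1$. By (7), the entry of $(P\Pi)^j$ from $i_0$ to $(\omega,a_1)$ is at least $\theta^T/m$. Expand the $N$-th power of the nonnegative matrix above and keep only the term of order $j$. With (23), this gives
$$\mathbb E\tilde Q_k(i_0)\ge\frac{\alpha\gamma}{16m}\,\rho'^{\,j-1}\binom Nj\Big(\frac\alpha n\Big)^j\Big(1-\frac\alpha n\Big)^{N-j}.$$

Here $j=\rho't+O(1)$, while $n\ge K^T$ grows exponentially in $t$. The binomial probability is therefore $(1+o(1))e^{-t}t^j/j!$. By Stirling's formula, the right-hand side is at least a positive constant times $t^{-1/2}e^{(\rho'-1)t}$. For large $t$, this exceeds $e^{(\rho-1)t}+\gamma b/(1-\gamma)$. $\square$

**Remark 2.** Under Assumption 1, the exponent $\rho_p-1$ is sharp as $\alpha\to0$. The estimate (20) remains valid when $\rho_p>1$. With uniform sampling and $u\ge B$, it shows that the bound $u^p$ grows by a factor of at most $1+[p\alpha(\rho_p-1)+O(\alpha^2)]/n$ per step. After $k$ steps, the $L^p$ error of each coordinate is thus at most
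$$\max\{B,\|Q_0-Q^*\|_\infty\}\exp\big((\rho_p-1+O(\alpha))\,\alpha k/n\big).$$

**Corollary 3.** *Under Assumption 1, let*
$$\mathcal E_p(\alpha)=\sup\ \limsup_{k\to\infty}\ \max_i\mathbb E|Q_k(i)-Q_i^*|,$$
*where the supremum is over all finite MDPs satisfying (21), all positive $d$ and all $Q_0$. If $\rho_p<1$, then $\mathcal E_p(\alpha)=O(\sqrt\alpha)$ as $\alpha\to0$. If $\rho_p>1$, then $\mathcal E_p(\alpha)=\infty$ for every $\alpha\in(0,1]$.*

*Proof.* Combine (22) with Theorem 3 in the first case and with Theorem 4 in the second. $\square$

In particular, for the max, LSE and mellowmax backups with $m\gamma^2>1$, a bound on the second moment of the rewards gives no bound on the limiting error that is uniform over finite MDPs. This holds at every temperature and every constant step-size. The critical moment for these backups is $\ln m/\ln(1/\gamma)$.

## CONCLUSION

For regularized backups, the number $\rho_p=\gamma e^{C_p/p}$ decides whether Lyapunov polynomials of even degree $p$ exist on all finite MDPs. Except at $\rho_p=1$, it also decides whether $p$ reward moments keep the limiting coordinatewise error of constant step-size Q-learning bounded independently of the state space under i.i.d. sampling. Neither threshold depends on the regularizer. Smoothing the maximum over the full simplex leaves both unchanged, while restricting the selectable policies can lower them. The stochastic boundary case $\rho_p=1$ remains open. The MDPs in Theorem 2 are very large, and the optimal degree for a prescribed number of states is also open.
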